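# Optimal Learning under Targeted Poisoning at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In instance-targeted poisoning, an adversary sees the test example and then replaces an $\eta$ fraction of the training set. For a class of VC dimension $d$, the optimal error is known to be $\Theta(d\eta)$ in the realizable case. In the agnostic case, only the worst-case rate is known, and only up to logarithmic factors. We show that when the best hypothesis has error at most $\tau$, the minimax excess error is $\Theta(\min\{1,\sqrt{\tau d\eta}+d\eta\})$. This holds for every class with $d\ge2$ and every sample size, even if the adversary sees the learner's random bits. We also give a proper learner that attains the worst-case rate $\sqrt{d\eta}$ with a single call to empirical risk minimization (ERM). Both learners train on a subsample augmented with randomly weighted pseudo-labels.

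## 1 Introduction

Many models are trained on data that outsiders can edit. An attacker is often interested in one particular prediction, and a few crafted examples can change it while leaving the average accuracy intact (Shafahi et al., 2018). The model of *instance-targeted poisoning* captures this threat by letting the corruption depend on the test example (Gao et al., 2021).

Two results describe what is known for a class of VC dimension $d$. Let $\mathrm{OPT}$ be the error of its best hypothesis. Hanneke et al. (2022) obtain error $O(\mathrm{OPT}+d\eta)$, which is optimal when $\mathrm{OPT}=0$. Chornomaz et al. (2025) obtain error $\mathrm{OPT}+\widetilde O(\sqrt{d\eta})$, which is optimal in the worst case up to logarithmic factors. Between these extremes, even the polynomial order of the optimal error is left open. Moreover, the second learner samples from an explicit cover of the class, whose size can be exponential in $d$. This leads to the following question:

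*What is the exact price of targeted poisoning at each noise level, and can a learner built on ordinary ERM achieve it?*

A first attempt is to run ERM on a random subsample, so that little of the poison is seen. Section 4.1 shows that this cannot beat the rate $\eta^{1/3}$. The obstacle is that a hypothesis that is wrong on the target may be almost tied with the empirical minimizer. We remove such ties by adding a random number of randomly labeled copies of each sampled input.

**Contribution.** First, we determine the minimax excess error over distributions with $\mathrm{OPT}\le\tau$ up to universal constants. It is $\min\{1,\sqrt{\tau d\eta}+d\eta\}$, with either private or public random bits. At constant $\tau$ this closes the logarithmic gap. At intermediate $\tau$ the gain is polynomial: for $\tau=\sqrt{d\eta}$, both earlier bounds are at least of order $(d\eta)^{1/2}$, while the true rate is $(d\eta)^{3/4}$.

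Second, we give a proper learner with excess error $O(\sqrt{d\eta})$ that calls ERM once, on fewer than $1/\eta$ examples on average. It needs neither $d$ nor $\tau$, and it is within a logarithmic factor of optimal at every noise level. Its guarantee extends to classes of infinite VC dimension through the Rademacher complexity.

**Table 1.** Guarantees under targeted poisoning when $\mathrm{OPT}\le\tau$ and $d\eta\le1$.

| | Excess error | Random bits | Computation |
|---|---|---|---|
| Hanneke et al. (2022) | $O(\tau+d\eta)$ | none | vote over a partition |
| Chornomaz et al. (2025) | $\widetilde O(\sqrt{d\eta})$ | private or public | explicit cover |
| Algorithm 1 | $O(\sqrt{d\eta})$ | private | one ERM call |
| Algorithm 2, $\theta=0$ | $O(\sqrt{d\eta})$ | public | $O(n\log(e/\eta))$ ERM calls |
| Algorithm 2, $\theta>0$ | $O(\sqrt{\tau d\eta}+d\eta)$ | public | explicit candidate list |
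| Lower bound | $\Omega(\sqrt{\tau d\eta}+d\eta)$ | even private | any |

## 2 Related Work

Gao et al. (2021) show that subsampling preserves learnability when $\eta\to0$. Hanneke et al. (2022) settle the realizable case by voting over disjoint blocks, a defense also studied by Levine and Feizi (2021). They further prove that deterministic learners must lose a multiplicative factor in $\mathrm{OPT}$.

The closest work is Chornomaz et al. (2025). Their learner, like the stable learner of Dagan and Feldman (2020), applies the exponential mechanism to a cover built from a small subsample. The size of this cover introduces logarithmic factors. We use three of their ideas: a pilot sample that is unlikely to be corrupted, a shared random threshold for public randomness, and independent random biases in the lower bound.

Without poisoning, the corresponding rate is $\sqrt{\tau d/n}+d/n$. The lower bound is classical (Devroye et al., 1996). Hanneke et al. (2024) match it outside a range of small $\tau$, and Mathiasen et al. (2026) match it in general. We use the majority-of-three theorem of Aden-Ali et al. (2024), and our localization step is related to their analysis of the level sets of an error probability. Running a realizable learner on many subsets, in the hope that one is error-free, appears in Kearns and Li (1993) and Hopkins et al. (2022).

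Pseudo-observations are used for exploration in bandits by Kveton et al. (2019), and Wan et al. (2023) give them random weights inside a loss minimization. Our objective has that form. In online learning, ERM has been stabilized with randomly labeled points (Haghtalab et al., 2022) and with Gaussian perturbations at the observed inputs (Buzaglo and Hazan, 2026; Voitovych et al., 2026). Lemma B.2 is a discrete relative of such stability arguments and of the isolation lemma (Mulmuley et al., 1987). Our setting differs in that the adversary also chooses some of the points that receive random weights.

## 3 Preliminary

**Setup.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. For $z=(x,y)$, write
$$\ell(h,z)=\mathbb I\{h(x)\ne y\},\qquad L(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}L(h).$$
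A sample $S\sim\mathcal D^n$ and a target $z\sim\mathcal D$ are drawn independently. The adversary has an integer budget $1\le k\le n$ that is known to the learner, and $\eta=k/n$. Let $\mathcal N(S)$ be the set of samples that differ from $S$ in at most $k$ positions. For a learner $\mathcal A$ with random seed $r$, define
$$\mathrm{Err}_{\rm priv}=\mathbb E_{S,z}\sup_{S'\in\mathcal N(S)}\mathbb E_r\,\ell(\mathcal A(S';r),z),\qquad \mathrm{Err}_{\rm pub}=\mathbb E_{S,z,r}\sup_{S'\in\mathcal N(S)}\ell(\mathcal A(S';r),z).$$
In the second definition the adversary also sees the seed. The minimax excess error at noise level $\tau$ is
$$\mathcal E_{\rm priv}(\tau)=\inf_{\mathcal A}\ \sup_{\mathcal D:\,\mathrm{OPT}\le\tau}\big(\mathrm{Err}_{\rm priv}-\mathrm{OPT}\big).$$
We define $\mathcal E_{\rm pub}(\tau)$ in the same way, so that $\mathcal E_{\rm priv}\le\mathcal E_{\rm pub}$. We make the usual measurability assumptions. The letters $c,C$ denote positive universal constants that may change between lines.

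**Known results.** We use three facts.

**(F1)** If $V\subseteq\{0,1\}^N$ has VC dimension at most $d$ and $\sigma_i$ are independent uniform signs, then $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le C\sqrt{dN}$ (Dudley, 1978; Vershynin, 2018, Section 8.3).

**(F2)** By Sauer's lemma, such a set has $|V|\le(e(1+N/d))^d$. Since $(21e)^3<2^{20}$, the class $\mathcal H_3$ of majorities of three members of $\mathcal H$ has VC dimension less than $20d$.

**(F3)** Fix an ERM rule for $\mathcal H$. Given $N$ examples, let $\mathrm{Maj}$ split the first $3\lfloor N/3\rfloor$ into three equal parts, run ERM on each, and return the majority vote. If the examples are i.i.d. and labeled by a member of $\mathcal H$, then the expected error of $\mathrm{Maj}$ is at most $Cd/(N+1)$ (Aden-Ali et al., 2024). For $N<3$, we let $\mathrm{Maj}$ return a fixed member of $\mathcal H$, and the bound is trivial.

## 4 Learning with Random Pseudo-Labels

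### 4.1 Failure of naive reweighting

Consider a learner that gives the examples i.i.d. nonnegative weights, discards those of weight zero, and minimizes the weighted error. This covers Bernoulli subsampling and the Poisson and exponential bootstraps.

**Example 1.** *Let $\mathcal H$ consist of the zero function and the indicators of single points of $[0,1]$, so that $d=1$. Every such learner has worst-case excess error $\Omega(\eta^{1/3})$.*

*Proof.* Let $p_0$ be the probability of a positive weight. Suppose first that $x$ is uniform and $y=0$. The adversary inserts $k$ copies of $(x,1)$. If any copy is retained, the indicator of $x$ is the unique minimizer. The error is therefore at least $1-(1-p_0)^k\ge\frac12\min\{1,kp_0\}$.

Suppose next that all mass is on one point, whose label has bias $\pm\beta$. The two laws of the retained data have KL divergence $O(np_0\beta^2)$. Le Cam's two-point bound gives excess error $\Omega(\min\{1,(np_0)^{-1/2}\})$. For every $p_0$, one of the two bounds is $\Omega(\eta^{1/3})$. ∎

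### 4.2 Main algorithm

In Example 1, a hypothesis that errs on the target costs nothing on the clean data. We counter this by giving the class random labels to fit. The class then uses its spare capacity on those labels, and moving that capacity to the target has a cost.

The weights of the pseudo-labels are drawn as follows:
$$\mathbb P(1+\omega=j)=v(j):=\frac{c_0}{2^{j}j^{2}},\qquad j=1,2,\dots,\tag{1}$$
where $c_0\le2$ is the normalizing constant.

> **Algorithm 1: ERM with random pseudo-labels**
>
> **Input:** examples $z_i=(x_i,y_i)$ for $i\in[n]$, and the budget $k$.
>
> 1. Set $p=1/(6k)$. For every $i$, independently draw $b_i\sim\mathrm{Bernoulli}(p)$, a weight $\omega_i$ from (1), and a uniform label $\tilde y_i$.
> 2. Return any $h\in\mathcal H$ that minimizes
> $$\sum_ib_i\big[\ell(h,z_i)+\omega_i\,\ell(h,(x_i,\tilde y_i))\big].\tag{2}$$

The weights are integers, so step 2 is ordinary ERM on a multiset of expected size less than $1/\eta$. Ties may be broken arbitrarily, even by the adversary.

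The subsample contains poison with constant probability, and the poisoned points receive random weights too. The factor $j^{-2}$ in (1) handles this. It ensures that the total weight of all retained poison has a tail no heavier than that of one clean point. Distributions with this convolution property were studied by Chover et al. (1973).

### 4.3 An ensemble for every noise level

The optimal learner adds two components. The first is a vote that ignores small minorities, which removes errors that are spread thinly over many test points. The second is a list of candidates built from a pilot sample, which limits how much can be gained by fitting the pseudo-labels.

> **Algorithm 2: Trimmed vote**
>
> **Input:** the examples, the budget $k$, a parameter $\theta\in[0,1/8]$, and an ensemble size $M$.
>
> 1. Produce $h_1,\dots,h_M$ by independent *runs*. If $\theta=0$, a run is Algorithm 1. If $\theta>0$, a run proceeds as follows.
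>    - Independently make each index *main* with probability $p=1/(6k)$, *pilot* with probability $\pi=\theta/k$, and *unused* otherwise. Let $b_i$ indicate that $i$ is main.
>    - Independently draw $\omega_i$ and $\tilde y_i$ as in Algorithm 1, and fair bits $a_{i1},a_{i2},\dots$.
>    - For $j\ge1$, let $P_j$ be the set of pilot indices with $a_{ij}=1$. The $j$th *candidate* is $g_j=\mathrm{Maj}((z_i)_{i\in P_j})$, with penalty $J(j)=4\log(j+1)$.
>    - Return a candidate that minimizes (2) plus its penalty.
> 2. Draw $u$ uniformly from $[2\theta,1-2\theta]$.
> 3. Return the classifier $x\mapsto\mathbb I\{M^{-1}\sum_th_t(x)>u\}$.

Since (2) is nonnegative and $J(j)\to\infty$, each run examines only finitely many candidates.

## 5 Error Analysis

**Theorem 5.1.** *For every class of VC dimension $2\le d<\infty$, all $1\le k\le n$, and all $\tau\in[0,1]$,*
$$c\min\{1,\sqrt{\tau d\eta}+d\eta\}\ \le\ \mathcal E_{\rm priv}(\tau)\ \le\ \mathcal E_{\rm pub}(\tau)\ \le\ C\min\{1,\sqrt{\tau d\eta}+d\eta\}.$$
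*Algorithm 2 attains the upper bound with $\theta=\min\{1/8,\sqrt{d\eta/\tau}\}$ and $M\ge(n/\eta)\log(e/\eta)$, where $\theta=1/8$ if $\tau=0$. For $d=1$, the upper bound holds for all $\tau$ and the lower bound holds for $\tau=1$.*

The restriction at $d=1$ is necessary. For the class of two constant functions, a majority vote makes no error when $\tau=0$ and $\eta<1/2$.

For the next result, let $\mathrm{Rad}_N=\mathbb E\sup_{h\in\mathcal H}N^{-1}\sum_{i\le N}\sigma_ih(x_i)$ be the Rademacher complexity under $\mathcal D$.

**Theorem 5.2.** *For every $\mathcal D$, Algorithm 1 satisfies the following bounds.*

*(a) $\mathrm{Err}_{\rm priv}\le\mathrm{OPT}+C\sqrt{d\eta}$.*

*(b) If $s\in[0,1/2]$ and $\mathrm{Rad}_N\le AN^{-s}$ for all $N\ge1$, then $\mathrm{Err}_{\rm priv}\le\mathrm{OPT}+CA\eta^s$. Here $d$ may be infinite.*

*(c) $\mathrm{Err}_{\rm priv}\le\mathrm{OPT}+C(\sqrt{\mathrm{OPT}\cdot\kappa}+\kappa)$, where $\kappa=d\eta\log(e+1/(d\eta))$.*

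*Algorithm 2 with $\theta=0$ and $M\ge n\log(e/\eta)$ satisfies the same bounds for $\mathrm{Err}_{\rm pub}$, up to an additive $\sqrt\eta$.*

Part (b) gives the usual uniform convergence rate at sample size $1/\eta$. For example, convex subsets of the unit square have infinite VC dimension, but $\mathrm{Rad}_N=O(N^{-1/2})$ when the inputs have a bounded density (van der Vaart and Wellner, 1996, Sections 2.7 and 2.14). Their excess error is therefore $O(\sqrt\eta)$.

**Technical challenges.** The first difficulty is that the poisoned positions depend on both the sample and the target. We compare every attack with the run in which those positions are unused. This bounds the damage by the probability of a near-tie on *clean* data (Lemma B.1).

Second, a union bound over a cover would bring back the logarithm. Instead, we note that at a near-tie the fitted hypothesis tends to follow the pseudo-label. The frequency of near-ties is thus controlled by how well the class can correlate with random signs (Lemma B.2).

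Third, standard localization to hypotheses of small error also costs a logarithm. We localize to a set of *points*, namely the set $R$ on which a run can be made to fail with probability above $\theta$. The complexity of the class on $R$ grows as $\sqrt{|R|}$, while trimming the vote saves $\theta|R|$. The difference is bounded whatever the size of $R$.

**Tuning parameter.** For every $\theta\in(0,1/8]$, the proof bounds the excess error of Algorithm 2 by $C(\theta\,\mathrm{OPT}+d\eta/\theta)$. More trimming suppresses scattered errors but distorts the vote where labels are noisy. Theorem 5.1 balances these two effects.

## 6 Conclusion

We determined the minimax excess error under targeted poisoning at every noise level, and showed that one ERM call attains the worst-case rate. Two questions remain. The learner of Theorem 5.1 uses a bound on $\mathrm{OPT}$ and may examine exponentially many candidates, so it would be useful to remove the logarithm in Theorem 5.2(c) with polynomially many ERM calls. In addition, our guarantees hold in expectation, and we do not determine the optimal dependence on a confidence parameter.

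## A Main Proof

This appendix proves the upper bounds, using the lemmas in Appendices B and D. The lower bounds are in Appendix C.

**Step 0: Reduction to clean data.** To treat all runs together, we regard a run with $\theta=0$ as having candidate set $\mathcal H$ and zero penalties. Let $F$ be the objective of a run, that is, (2) plus the penalty. Its *gap* at an example $z$ is
$$\Gamma=\min_{g:\,\ell(g,z)=1}F(g)-\min_{g:\,\ell(g,z)=0}F(g).$$
The minima range over candidates, and $\min\emptyset=\infty$. Every minimizer of $F$ errs on $z$ if $\Gamma<0$, and none does if $\Gamma>0$.

Let $\psi(t)=\mathbb P(1+\omega\ge t)$, with $\psi(\infty)=0$. For a run on the clean sample $S$, define
$$U(S,z)=\mathbb P_r(\Gamma<0)+\tfrac32\,\mathbb E_r\,\psi(|\Gamma|).$$
Lemmas B.1 and B.3 show that
$$\text{Algorithm 1:}\quad \mathrm{Err}_{\rm priv}\le\mathbb E\,U,\qquad\quad\text{Algorithm 2:}\quad\mathrm{Err}_{\rm pub}\le\frac{\mathbb E(U-\theta)_++\varepsilon_M}{1-4\theta},\tag{3}$$
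where $\varepsilon_M=\sqrt{k\log(e/\eta)/(2M)}$.

To bound these expectations, draw $Z=(z_1,\dots,z_{n+1})\sim\mathcal D^{n+1}$ and perform one run on all of $Z$, with the same $p$ and $\pi$. We use the following notation:

- $m=p(n+1)$, so that $1/m\le6\eta$.
- $\hat g$ is the output of the run, and $e_i=\ell(\hat g,z_i)$.
- $\sigma_i=1$ if $\tilde y_i=y_i$, and $\sigma_i=-1$ otherwise. We set $\xi_i=\sigma_i\omega_i$.
- $U_i=U(Z_{-i},z_i)$, where $Z_{-i}$ omits the $i$th example.

Each $U_i$ is a function of $Z$ alone and has the same law as $U(S,z)$. The signs $\sigma_i$ are uniform and independent of one another, of $Z$, of the roles, of the weights, and of the bits $a_{ij}$. Up to a term that does not depend on $h$, the objective (2) equals
$$\sum_ib_i(1+\xi_i)\,\ell(h,z_i).$$

Below, $\mathbb E_r$ denotes expectation given $Z$. For any index set $R$ determined by $Z$, summing Lemma B.2 gives
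$$p\sum_{i\in R}U_i\le\mathbb E_r\sum_{i\in R}b_i(1+\xi_i)e_i+321\,W(R),\qquad W(R):=-\mathbb E_r\sum_{i\in R}b_i\xi_ie_i.\tag{4}$$

**Step 1: Proof of Theorem 5.2.** Let $\theta=0$, take $R=[n+1]$, and write $W=W(R)$. Since $\hat g$ is a minimizer, the first term on the right of (4) is at most $p\sum_i\ell(h,z_i)$ for each fixed $h\in\mathcal H$. Averaging over $Z$ gives
$$\mathbb E\,U\le\mathrm{OPT}+321\,\mathbb E\,W/m.\tag{5}$$
Lemma D.2 gives $\mathbb EW\le C\sqrt{dm}$ in case (a) and $\mathbb EW\le3Am^{1-s}$ in case (b). These two parts follow from (3) and (5).

For (c), condition on $Z$ and $b$. Let $h^\circ$ minimize $\sum_ib_i\ell(h,z_i)$, and call the minimum $\rho$. Put $\Delta_i(h)=\ell(h,z_i)-\ell(h^\circ,z_i)$. We have $\sum_ib_i(1+\xi_i)\Delta_i(\hat g)\le0$, and $h^\circ$ does not depend on $\xi$. Hence
$$W=-\mathbb E_r\sum_ib_i\xi_i\Delta_i(\hat g)\le\mathbb E_r\max_hX_h,\qquad X_h:=-\sum_ib_i(1+2\xi_i)\Delta_i(h).$$
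For every $h$, we have $\sum_ib_i\Delta_i\ge0$ and $\sum_ib_i|\Delta_i|\le\sum_ib_i\Delta_i+2\rho$. For $0<\lambda\le1/8$, Lemma D.1(d) therefore gives
$$\mathbb E_\xi e^{\lambda X_h}\le\exp\Big(-\lambda\sum_ib_i\Delta_i+8\lambda^2\sum_ib_i|\Delta_i|\Big)\le e^{16\lambda^2\rho}.$$
If $\mathcal H$ has $\Pi$ patterns on the main indices, it follows that $\mathbb E_\xi\max_hX_h\le\lambda^{-1}\log\Pi+16\lambda\rho$. By (F2) and Jensen's inequality,
$$\mathbb E\log\Pi\le d\log\big(e(1+m/d)\big)\le6m\kappa.$$
Also $\mathbb E\rho\le m\,\mathrm{OPT}$. Choosing $\lambda=\min\{1/8,\sqrt{\kappa/\mathrm{OPT}}\}$ and using (5) proves (c).

The statement about public randomness follows from (3), because $\varepsilon_M\le\sqrt\eta$ for the given $M$.

**Step 2: Finding a good candidate.** From now on, $\theta>0$. Fix $h^*\in\mathcal H$ and write $L^*=L(h^*)$. We may assume $L^*<1$, since otherwise the bound (9) below is trivial. Let $j^*$ be the first $j$ such that $h^*$ makes no error on $P_j$.

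Let $Q$ be the number of pilot examples on which $h^*$ errs. Given $Z$ and the roles, $j^*$ is geometric with mean $2^Q$. By Jensen's inequality,
$$\frac{\mathbb EJ(j^*)}m\le\frac{4\log2\,(1+\mathbb EQ)}m\le\frac{3\big(1+(n+1)\pi L^*\big)}m\le18(\eta+\theta L^*).\tag{6}$$

Now fix $i$ and condition on $b_i=1$. Then $z_i$ is independent of $g_{j^*}$. Given the roles and the error indicators of $h^*$, the index $j^*$ depends only on the bits of the erroneous pilot indices. The bits $a_{lj^*}$ of all other indices $l$ are therefore still independent and fair.

It follows that $N=|P_{j^*}|$ has law $\mathrm{Bin}(n,q)$ with $q=\pi(1-L^*)/2$. Given $P_{j^*}$, its examples are i.i.d. from $\mathcal D$ conditioned on $h^*(x)=y$. Using (F3) and $\mathbb E[1/(N+1)]\le1/((n+1)q)$, we get
$$\mathbb E\big[\ell(g_{j^*},z_i)\mid b_i=1\big]\le L^*+(1-L^*)\frac{Cd}{(n+1)q}\le L^*+\frac{2Cd\eta}{\theta}.\tag{7}$$

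**Step 3: Localizing to the vulnerable points.** Take $R=\{i:U_i>\theta\}$. This set depends on $Z$ but not on the seed, so (4) applies. Comparing $\hat g$ with candidate $j^*$ gives
$$\sum_{i\in R}b_i(1+\xi_i)e_i\le J(j^*)+\sum_{i=1}^{n+1}b_i(1+\xi_i)\ell(g_{j^*},z_i)+\Lambda,$$
where
$$\Lambda=\sup_{j\ge1}\Big\{-J(j)-\sum_{i\notin R}b_i(1+\xi_i)\ell(g_j,z_i)\Big\}.$$
Neither the candidates nor $j^*$ depend on $\xi$. Lemma D.1(d) gives $\mathbb Ee^{-(1+\xi_i)/2}\le1$, and so
$$\mathbb E_re^{\Lambda/2}\le\sum_{j\ge1}(j+1)^{-2}\le1.$$
Thus $\mathbb E_r\Lambda\le0$. All candidates lie in $\mathcal H_3$, so (F2) and Lemma D.2(a) give $W(R)\le C\sqrt{dp|R|}$. Substituting into (4),
$$\sum_{i=1}^{n+1}(U_i-\theta)_+\le\frac1p\,\mathbb E_r\Big[J(j^*)+\sum_ib_i\ell(g_{j^*},z_i)\Big]+C\sqrt{\frac{d|R|}p}-\theta|R|.\tag{8}$$
The last two terms sum to at most $C^2d/(4p\theta)$ for every value of $|R|$.

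**Step 4: Combining the bounds.** Divide (8) by $n+1$, average over $Z$, and apply (6) and (7). This gives
$$\mathbb E(U-\theta)_+\le L^*+C\big(\theta L^*+d\eta/\theta\big).\tag{9}$$
Since $h^*$ was arbitrary, we may replace $L^*$ by $\mathrm{OPT}$. The choice of $M$ in Theorem 5.1 gives $\varepsilon_M\le\eta$. Also $(1-4\theta)^{-1}\le1+8\theta$ for $\theta\le1/8$. Hence (3) yields
$$\mathrm{Err}_{\rm pub}\le\mathrm{OPT}+C\big(\theta\,\mathrm{OPT}+d\eta/\theta\big).$$
For the stated $\theta$, we have $\theta\tau\le\sqrt{\tau d\eta}$ and $d\eta/\theta\le8d\eta+\sqrt{\tau d\eta}$. The excess error never exceeds 1, so the upper bound of Theorem 5.1 follows. ∎

## B Lemmas on Bounding Error Components

**Lemma B.1 (Removing the adversary).** *Fix $S$, $z$, and $B\subseteq[n]$ with $|B|=k$. There is an event $E_B$ on the seed of a run such that $\mathbb P_r(E_B)\le U(S,z)+\theta$ and the following holds. Outside $E_B$, the run is correct on $z$ for every $S'$ that agrees with $S$ outside $B$.*

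*Proof.* Using a common seed, let $\Gamma$, $\Gamma'$ and $\Gamma^\circ$ be the gaps at $z$ for $S$, for $S'$, and for $S$ with the indices in $B$ deleted. Define $K=\sum_{i\in B}b_i(1+\omega_i)$ and
$$E_B=\{B\text{ contains a pilot index}\}\cup\{\Gamma<0\}\cup\{|\Gamma^\circ|\le K\}.$$
This event does not depend on the examples inserted by the adversary.

Outside $E_B$, the three runs have the same candidates and penalties. Restoring the indices in $B$, with either clean or poisoned examples, adds a value in $[0,K]$ to the objective of each candidate. It therefore changes a finite gap by at most $K$ and leaves an infinite gap unchanged. Since $|\Gamma^\circ|>K$, all three gaps are nonzero and have the same sign. Since $\Gamma\ge0$, we conclude that $\Gamma'>0$.

It remains to bound the probability. The first event in $E_B$ has probability at most $k\pi=\theta$. The variables $K$ and $\Gamma^\circ$ are independent, so Lemma D.1(a) gives
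$$\mathbb P_r(|\Gamma^\circ|\le K)\le\mathbb E_r\psi(|\Gamma^\circ|).$$
The event that all indices in $B$ are unused is also independent of $\Gamma^\circ$. It has probability at least $1-\frac16-\frac18\ge\frac23$, and on this event $\Gamma=\Gamma^\circ$. Hence $\mathbb E_r\psi(|\Gamma^\circ|)\le\frac32\mathbb E_r\psi(|\Gamma|)$. A union bound completes the proof. ∎

**Lemma B.2 (Near-ties force correlation with the signs).** *In the experiment of Step 0, fix $Z$ and $i$, and let $w_i=-\mathbb E_r[b_i\xi_ie_i]$. Then*
$$pU_i\le\mathbb E_r[b_i(1+\xi_i)e_i]+321\,w_i.$$

*Proof.* Let $\Gamma_i$ be the gap at $z_i$ of the run with index $i$ deleted. It is independent of all random choices made for index $i$, and
$$U_i=\mathbb P_r(\Gamma_i<0)+\tfrac32\mathbb E_r\psi(|\Gamma_i|).$$
If $b_i=1$, then $i$ is not a pilot index, so deleting it does not change the candidates. The gap of the full run at $z_i$ is then $\Gamma_i+1+\xi_i$.

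Condition on $b_i=1$ and on all other randomness except $\sigma_i$. Let $e_i^+$ and $e_i^-$ be the values of $e_i$ for $\sigma_i=1$ and $\sigma_i=-1$. The conditional mean of $-\xi_ie_i$ is
$$\tfrac12\,\omega_i\,(e_i^--e_i^+).$$
This quantity is nonnegative. Indeed, if $\omega_i>0$ and $e_i^+=1$, then $\Gamma_i+1+\omega_i\le0$. Hence $\Gamma_i+1-\omega_i<0$, and so $e_i^-=1$.

If $\omega_i>|\Gamma_i|+1$, then $e_i^+=0$, $e_i^-=1$ and $\omega_i\ge2$. In this case the quantity is at least 1. Together with Lemma D.1(b), this gives
$$w_i\ge p\,\mathbb P_r(\omega_i>|\Gamma_i|+1)\ge\frac p{128}\,\mathbb E_r\psi(|\Gamma_i|).\tag{10}$$

Next, if $b_i=1$, $\Gamma_i<0$ and $1+\omega_i<|\Gamma_i|$, then $e_i=1$. Thus
$$p\,\mathbb P_r(\Gamma_i<0)\le\mathbb E_r[b_ie_i]+p\,\mathbb E_r\psi(|\Gamma_i|).$$
Combining this with (10) gives $pU_i\le\mathbb E_r[b_ie_i]+320w_i$. Finally, $\mathbb E_r[b_ie_i]=\mathbb E_r[b_i(1+\xi_i)e_i]+w_i$. ∎

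**Lemma B.3 (The vote).** *Algorithm 2 satisfies the second inequality in (3).*

*Proof.* Fix $S$ and $z$. For each $k$-subset $B$, let $f_B$ be the fraction of the $M$ runs in which $E_B$ occurs. By Lemma B.1, at most a fraction $f=\max_Bf_B$ of the runs err on $z$, whichever $S'\in\mathcal N(S)$ is chosen.

The vote can err only if $f\ge u$ when $y=0$, or $f\ge1-u$ when $y=1$. Both $u$ and $1-u$ are uniform on $[2\theta,1-2\theta]$. The probability over $u$ that some attack succeeds is therefore at most $(f-2\theta)_+/(1-4\theta)$. By Lemma B.1 again,
$$(f-2\theta)_+\le(U(S,z)-\theta)_++\max_B(f_B-\mathbb E_rf_B)_+.$$
By Hoeffding's lemma, each $f_B-\mathbb E_rf_B$ is sub-Gaussian with variance proxy $1/(4M)$. The last term thus has expectation at most
$$\sqrt{\frac{\log\big(1+\binom nk\big)}{2M}}\le\varepsilon_M,$$
where we used $1+\binom nk\le(en/k)^k$. ∎

## C Lower Bounds

Fix a learner with a private seed, and let $x^1,\dots,x^d$ be shattered by $\mathcal H$. For distributions on these points, $\mathrm{OPT}$ equals the Bayes error.

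**Step 1: The square-root term.** We consider two choices of parameters: either $d'=d$ and $q=1$, or $d'=d-1\ge1$ and $q\in(0,1]$. Give mass $q/d'$ to each of $x^1,\dots,x^{d'}$, and put any remaining mass on $(x^d,0)$. Set
$$\beta=\min\{1/2,\sqrt{d'\eta/q}\},\qquad \mathbb P(y=1\mid x^j)=\frac{1+t_j}2.$$
Draw the biases $t_j$ independently. Each equals $\beta$ with probability $1/4$, equals $-\beta$ with probability $1/4$, and is otherwise uniform on $[-\beta,\beta]$. For every outcome, $\mathrm{OPT}\le q/2$.

Fix $j\le d'$ and all biases other than $t_j$. Let $f(S)$ be the probability that the learner predicts 1 at $x^j$, and let
$$\mathrm{osc}(S)=\sup_{\mathcal N(S)}f-\inf_{\mathcal N(S)}f.$$
Both labels have probability at least $1/4$. The excess error at $x^j$ under poisoning is therefore at least the clean excess error plus $\mathrm{osc}(S)/4$. The clean excess error is nonnegative. It equals $\beta(1-f(S))$ when $t_j=\beta$, and $\beta f(S)$ when $t_j=-\beta$.

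Couple the samples for different values of $t_j$ by generating each label from a uniform variable. As $t_j$ increases from $-\beta$ to $\beta$, the sample passes through a sequence $S^0,\dots,S^T$, with one label changing at each step. Here $T\sim\mathrm{Bin}(n,q\beta/d')$. Given this sequence, the change points are uniform order statistics. A uniform $t_j$ thus selects each $S^l$ with probability $1/(T+1)$.

Let $\delta=f(S^T)-f(S^0)$. Fix an integer $0\le a<\min\{k,T+1\}$ and consider the neighborhoods of $S^a,S^{a+k},S^{a+2k},\dots$. The first contains $S^0$, the last contains $S^T$, and consecutive ones intersect. Their oscillations therefore sum to at least $\delta_+$. Summing over $a$ gives
$$\sum_{l=0}^T\mathrm{osc}(S^l)\ge\min\{k,T+1\}\,\delta_+.$$
Averaged over $t_j$, the excess error at $x^j$ is at least
$$\mathbb E\Big[\frac\beta4(1-\delta)+\frac18\min\Big\{1,\frac k{T+1}\Big\}\delta_+\Big]\ge\mathbb E\min\Big\{\frac\beta4,\ \frac k{8(T+1)}\Big\}.$$
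The choice of $\beta$ gives $\mathbb ET\le k/\beta$. By Markov's inequality, $T+1\le3k/\beta$ with probability at least $1/2$. The last expectation is therefore at least $\beta/48$.

Summing over $j$ with weights $q/d'$, we find that some choice of the biases gives excess error at least
$$\frac{q\beta}{48}=\frac1{48}\min\Big\{\frac q2,\sqrt{qd'\eta}\Big\}.$$
With $q=1$ and $d'=d$, this proves the lower bound for $\tau=1$ and every $d\ge1$. For $d\ge2$ and $\tau\ge d\eta$, take $q=\tau$ and $d'=d-1$. The excess error is then at least $\sqrt{\tau d\eta}/96$, which is the required order.

**Step 2: The linear term.** It remains to treat $d\ge2$ and $\tau<d\eta$. The realizable lower bound of Hanneke et al. (2022) has the required order, and we include a short proof.

Give each of $x^1,\dots,x^{d-1}$ mass $w=\min\{1/(d-1),\eta/2\}$ and an independent uniform label that is then held fixed. Put the remaining mass on $(x^d,0)$. Then $\mathrm{OPT}=0$.

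Suppose the target is $x^j$ with $j<d$. By Markov's inequality, it occurs at most $k$ times in $S$ with probability at least $1/2$. In that case the adversary replaces every occurrence by $(x^d,0)$. The resulting sample is independent of the label of $x^j$, so the learner errs with probability $1/2$. The average error is at least
$$\frac{(d-1)w}4\ge\frac{\min\{1,d\eta\}}{16}.$$
Since $\sqrt{\tau d\eta}\le d\eta$ in this case, the proof of Theorem 5.1 is complete. ∎

## D Technical Lemmas

**Lemma D.1 (The weight distribution).** *Let $\omega$ follow (1), and let $\xi=\sigma\omega$ for an independent uniform sign $\sigma$.*

*(a) Let $K=\sum_{i=1}^kb_i(1+\omega_i)$, where all variables are independent and $b_i\sim\mathrm{Bernoulli}(1/(6k))$. Then $\mathbb P(K\ge t)\le\psi(t)$ for all $t\ge0$.*

*(b) $\psi(t)\le128\,\mathbb P(\omega>t+1)$ for all $t\ge0$.*

*(c) $\mathbb P(\omega\ge j)\le2^{-j}$ for all integers $j\ge1$.*

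*(d) $\mathbb Ee^{t\xi}\le e^{2t^2}$ for $|t|\le1/2$.*

*Proof.* (a) For $j\ge2$,
$$(v*v)(j)=\frac{c_0^2}{2^jj^2}\sum_{i=1}^{j-1}\Big(\frac1i+\frac1{j-i}\Big)^2\le4c_0\,v(j)\sum_{i\ge1}i^{-2}\le14\,v(j).$$
By induction, the $l$-fold convolution of $v$ is at most $14^{l-1}v$ pointwise. For $j\ge1$, it follows that
$$\mathbb P(K=j)\le v(j)\sum_{l\ge1}\frac{6^{-l}}{l!}\,14^{l-1}=\frac{e^{7/3}-1}{14}\,v(j)\le v(j).$$
Summing over $j\ge t$ proves the claim for $t>0$. For $t=0$, we have $\psi(0)=1$.

(b) For $j\ge1$, we have $v(j)/v(j+3)=8(1+3/j)^2\le128$. Let $a=\max\{1,\lceil t\rceil\}$. Then
$$\psi(t)=\sum_{j\ge a}v(j)\le128\,\mathbb P(\omega\ge a+2)\le128\,\mathbb P(\omega>t+1).$$

(c) Since $c_0\le2$, we have $\mathbb P(\omega=l)\le2^{-l}(l+1)^{-2}$. Summing over $l\ge j$ gives at most $2^{1-j}(j+1)^{-2}\le2^{-j}$.

(d) The same estimate gives $\mathbb E2^\omega\le\sum_{l\ge1}l^{-2}<1.65$. For $|t|\le\log2$, the power series of $\cosh$ yields
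$$\mathbb Ee^{t\xi}=\mathbb E\cosh(t\omega)\le1+\frac{t^2}{(\log2)^2}\big(\mathbb E2^\omega-1\big)\le1+2t^2\le e^{2t^2}.\qquad∎$$

**Lemma D.2 (Multiplier bound).** *Use the notation of Step 0.*

*(a) Let $\mathcal G$ have VC dimension at most $d'$. For every fixed $Z$ and $R\subseteq[n+1]$,*
$$\mathbb E_r\sup_{g\in\mathcal G}\Big\{-\sum_{i\in R}b_i\xi_i\ell(g,z_i)\Big\}\le C\sqrt{d'p|R|}.$$

*(b) Let $\mathcal G=\mathcal H$ and $R=[n+1]$. Under the assumption of Theorem 5.2(b), the expectation of the left side over $Z$ is at most $3Am^{1-s}$.*

*Proof.* We use the standard layer decomposition for multiplier inequalities (cf. van der Vaart and Wellner, 1996, Section 2.9). Let $I_j=\{i\in R:b_i\omega_i\ge j\}$. The supremum is at most
$$\sum_{j\ge1}\ \sup_{g\in\mathcal G}\sum_{i\in I_j}(-\sigma_i)\,\ell(g,z_i).$$
The signs are independent of the sets $I_j$. By Lemma D.1(c), $\mathbb E_r|I_j|\le2^{-j}p|R|$.

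For (a), the loss vectors of $\mathcal G$ have VC dimension at most $d'$. By (F1) and Jensen's inequality, the $j$th term has expectation at most $C\sqrt{d'2^{-j}p|R|}$.

For (b), write $\ell(h,(x,y))=y+(1-2y)h(x)$. The factor $1-2y$ can be absorbed into the signs, and the term $y$ contributes zero in expectation. Given $I_j$, the $j$th term therefore has expectation at most $A|I_j|^{1-s}$. By Jensen's inequality and $s\le1/2$, its overall expectation is at most $A\,2^{-j/2}m^{1-s}$.

Both claims follow from $\sum_{j\ge1}2^{-j/2}<3$. ∎
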